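# Few-Shot Adaptation via Duration Capping: A Sharp Threshold for Learning Task Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A language-conditioned robot can adapt to a new task by choosing the sequence of subtasks that best explains a few unsegmented demonstrations. The available guarantee for this approach counts candidate sequences, and its worst-case sample size is at least linear in the number $K$ of subtasks. We determine exactly when a subpolynomial number of demonstrations is enough.

Suppose that no subtask lasts more than $\kappa$ times the average. For fixed small error $\varepsilon$ and a fixed, sufficiently large vocabulary of $V$ instructions, $K^{o(1)}$ demonstrations suffice **if and only if** $\kappa=K^{o(1)}$. The upper bound is independent of the horizon and of the number of candidates. With unrestricted durations, every selection rule needs $K^{1-O(\varepsilon/\log V)}$ demonstrations, even if one candidate is perfect. For demonstrations with $m$ phases and decompositions of any length, we prove that the sample complexity is $m^{\Theta(\log V/\varepsilon)}$.

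## 1 Introduction

Decomposing a task into familiar skills should make it easier to learn. However, demonstrations rarely say where one skill ends and the next begins. Two people following the same recipe will spend different amounts of time on each step, and may skip different steps. A learner that fits the timing separately to each demonstration can therefore make a wrong recipe look right.

Policy Adaptation via Language Optimization (PALO), due to Myers et al. [1], works in this way. A vision-language model (VLM) proposes decompositions, each is aligned with each demonstration, and the best fit is kept. Five demonstrations were enough in their experiments. Their analysis uses a union bound over the proposals, which costs $K\log V$ demonstrations once the search ranges over exponentially many decompositions. Can a search over long decompositions generalize from far fewer examples than it has subtasks?

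We show that the answer depends on how unevenly time is divided among the subtasks. If the longest subtask exceeds the average by a subpolynomial factor, a capped version of the PALO objective generalizes from subpolynomially many demonstrations, uniformly over all $V^K$ decompositions. If the factor is polynomial, no method can do so.

The second statement is easy when every subtask has its own instruction. It is less expected for a fixed vocabulary, where a long decomposition repeats each instruction many times. We show that even then, a decomposition can contain nearly $K$ separate behaviors, none of which can stand in for another.

## 2 Related Work

**Learning with latent alignments.** Jointly inferring subtasks and their timing is common in imitation learning [1, 2, 3]. Krivošija et al. [4] give generalization bounds for medians under dynamic time warping. After the loss is normalized, their sample size is at least linear in the sequence length. Exact subsequence classifiers have sample complexity linear in their length [5]. We know of no published sublinear bound for the losses studied here.

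**Subsequences over a fixed alphabet.** For fixed $V$, words fall into $2^{\Theta(m^{V-1}\log m)}$ classes according to their subsequences of length at most $m$ [6]. Theorem 3 is an approximate counterpart, with exponent $\Theta(\log V/\varepsilon)$ in place of $V-1$.

**Approximating edit distance.** Andoni, Krauthgamer and Onak [7] introduced algorithms that read one string fully and few symbols of the other. They also used substitution products for lower bounds. Mao and Rubinstein [8] observed that an alignment is nearly straight at most scales. OpenAI's almost-linear approximation scheme [9] refines estimates in rounds, with an online learner at each node of a tree predicting the alignment from earlier rounds.

We borrow all of these ideas, together with Clarkson's reweighting [10] and multilevel Monte Carlo [11, 12], and prove every statement that we need. The trees in [8, 9] have polylogarithmic branching. Reaching every $\kappa=K^{o(1)}$ requires our branching factor to grow arbitrarily slowly, so even a logarithmic overhead per round is too expensive. Our main addition is a hierarchy of shortcuts through the tree that avoids this overhead.

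## 3 Selecting Decompositions with Capped Durations

### 3.1 Notation

Let $\mathcal L$ be a vocabulary of $V\ge2$ instructions, and let $\tilde\pi(s,\sigma)\in[0,1]^{d_A}$ be a fixed pre-trained policy. On a demonstration $\tau=(s_t,a_t)_{t=1}^H$, instruction $\sigma$ has error
$$e_t(\sigma)=\|a_t-\tilde\pi(s_t,\sigma)\|^2/d_A\in[0,1].$$
Up to normalization, the PALO loss of a decomposition $c\in\mathcal L^K$ is
$$L_c(\tau)=\frac1H\min_{u}\sum_{k=1}^K\sum_{t\in u_k}e_t(c_k),$$
where $u$ ranges over partitions of $[H]$ into $K$ consecutive blocks.

Blocks may be empty. When $H\ge K$, forbidding this changes the loss by at most $K/H$: push the breakpoints apart, and every step that changes block ends up alone in its block. Our lower bounds hold for arbitrarily large $H$.

We write $P$ for the distribution of demonstrations, $P_n$ for the empirical distribution of $n$ independent samples, and $Pf$ for the mean of $f$. For a finite class $\mathcal F$ of $[0,1]$-valued functions, Hoeffding's lemma gives
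$$\mathbb E\max_{f\in\mathcal F}|(P-P_n)f|\le\sqrt{\ln(2|\mathcal F|)/(2n)}.\tag{1}$$

### 3.2 Problem Statement

The VLM supplies an arbitrary candidate set $\mathcal C\subseteq\mathcal L^K$. A learner knows $\mathcal C$ and $\tilde\pi$, observes $n$ demonstrations, and returns $\hat c\in\mathcal C$. Its regret is
$$\mathbb E[PL_{\hat c}]-\min_{c\in\mathcal C}PL_c.$$
We make one assumption, with a parameter $1\le\kappa\le K$.

**Assumption 1.** *Some minimizer of $PL_c$ over $\mathcal C$ has, for almost every demonstration, an optimal partition whose blocks have length at most $\kappa H/K$.*

The assumption is vacuous when $\kappa=K$. Let $n^*(K,V,\kappa,\varepsilon)$ be the least $n$ at which regret at most $\varepsilon$ can be guaranteed for every horizon, policy, candidate set and distribution satisfying it.

### 3.3 Few-Shot Selection through Duration Capping

We limit the credit that a single subtask can earn:
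$$L^\kappa_c(\tau)=1-\max_u\sum_{k=1}^K\min\Big\{\frac\kappa K,\ \frac1H\sum_{t\in u_k}\big(1-e_t(c_k)\big)\Big\}.$$
The *capped rule* minimizes $P_nL_c^\kappa$ over $\mathcal C$. For $\kappa=K$ this is the original PALO objective. We always have $L_c\le L_c^\kappa$, with equality almost surely for the minimizer in Assumption 1.

### 3.4 Analysis

Throughout, $C$ and $h_0$ are sufficiently large absolute constants.

**Theorem 1.** *If $h_0\le h\le\sqrt{\ln K}$ and $1\le\kappa\le K^{1/h}$, then for every $P$,*
$$\mathbb E\max_{c\in\mathcal L^K}|(P-P_n)L_c^\kappa|\ \le\ Ch^{-1/12}+\sqrt{\frac{K^{C\ln\ln h/\ln h}\,\ln V}{n}}.$$
*Under Assumption 1, the same expression bounds the regret of the capped rule.*

The proof is in Appendix A. It shows that the capped loss can be estimated from a few entries of $c$, at random positions that do not depend on the demonstration. For example, if $\kappa\le e^{\sqrt{\ln K}}$, then $K^{O(\ln\ln\ln K/\ln\ln K)}\ln V$ demonstrations give vanishing regret.

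**Theorem 2.** *Fix $0<\varepsilon\le1/12$ and $V\ge\varepsilon^{-C}$. As $\kappa\to\infty$, with $K\ge\kappa$,*
$$n^*(K,V,\kappa,\varepsilon)\ \ge\ \min\big\{\kappa,\ K^{1-300\varepsilon/\ln V}\big\}^{1-o(1)}.$$
*This holds even when some candidate has zero loss.*

The proof is in Appendix B. Without a restriction on durations, the theorem and (1) give
$$K^{1-O(\varepsilon/\ln V)}\ \le\ n^*(K,V,K,\varepsilon)\ \le\ O(K\ln V/\varepsilon^2).$$
Thus the union bound is nearly optimal for the original problem. Combining Theorem 2 with Theorem 1 at $h=\min\{\ln K/\ln\kappa,\sqrt{\ln K}\}$ gives the threshold.

**Corollary.** *Fix $\varepsilon$ and $V$ as in Theorem 2. For any function $\kappa=\kappa(K)$,*
$$n^*(K,V,\kappa,\varepsilon)=K^{o(1)}\quad\Longleftrightarrow\quad\kappa=K^{o(1)}.$$

The last result explains the ratio $\ln V/\varepsilon$. A demonstration has *at most $m$ phases* if $[H]$ splits into at most $m$ intervals on each of which the vector $(e_t(\sigma))_{\sigma\in\mathcal L}$ is constant. Let $n^*_{\rm ph}(m,V,\varepsilon)$ be the sample complexity for such demonstrations, with no restriction on $K$ or on durations.

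**Theorem 3.** *Fix $\varepsilon$ and $V$ as in Theorem 2. For all sufficiently large $m$,*
$$n^*_{\rm ph}(m,V,\varepsilon)=m^{\Theta(\ln V/\varepsilon)},$$
*with absolute implied constants. Minimizing the original PALO objective attains the upper bound.*

The proof is in Appendix C.

## 4 Discussion

Searching over all long decompositions can generalize from very few unsegmented demonstrations. A fixed vocabulary does not ensure this. A subpolynomial bound on relative durations does, and no weaker bound on them suffices.

**Limitations and Future Work.** The threshold is exact, but the rate is not. At $\kappa=K^{1/h}$ with $h$ a large constant, the exponent lies between $1/h$ and $O(\ln\ln h/\ln h)$. The dependence on $\ln V/\varepsilon$ is matched only in the setting of Theorem 3.

The constants are large, so the results do not explain the particular success of five demonstrations. They concern action error on expert trajectories and do not guarantee closed-loop success. The lower bounds apply to learners that return one of the candidates.

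## A Proof of Theorem 1

*Proof.* We approximate the best alignment by a recursion that considers only short lists of partitions. We then evaluate that recursion from a few entries of $c$ and apply (1).

Set
$$b=\lfloor h^{1/12}\rfloor,\qquad d=\lceil\log_bK\rceil,\qquad T=\lceil d/b\rceil,\qquad D=\kappa/K.$$
By the choice of $h_0$, we may assume that $b$ exceeds any given absolute constant. Note that $d\ge h$ and $Db^d\le\kappa b$.

**Scores on a tree.** Fix $c$ and $\tau$. All intervals have the form $(x,y]$ and may be empty. With $\vartheta$ uniform on $[0,1)$, define
$$f_k(I)=\mathbb E_\vartheta\min\Big\{D,\ \frac1H\sum_{t\in[H]:\,(t-\vartheta)/H\in I}\big(1-e_t(c_k)\big)\Big\}$$
for $k\le K$, and put $f_k=0$ for $K<k\le b^d$. Then $0\le f_k\le D$, $f_k(\emptyset)=0$, and $f_k(I)\le f_k(I')+|I\setminus I'|$.

Place these functions in order at the leaves of a complete $b$-ary tree of height $d$. Let $|v|$ be the number of leaves below $v$. Let $F(v,I)$ be the largest total score of an ordered partition of $I$ among those leaves. Clamping breakpoints to $I$ shows that
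$$F(v,J)\le F(v,I)+|J\setminus I|,\qquad F(v,I)\le\min\{|I|,D|v|\}.\tag{2}$$
For each $\vartheta$, a partition of $(0,1]$ induces a partition of $[H]$. Breakpoints in $H^{-1}\mathbb Z$ induce the same one for every $\vartheta$. Hence
$$F(\mathrm{root},(0,1])=1-L_c^\kappa(\tau).$$

The lists will come from the following rule.

**Lemma A.1.** *For a finite set $\mathcal P$ and an integer $E\ge1$, there is a randomized rule that reads functions $G_1,G_2,\ldots:\mathcal P\to\mathbb R$ and outputs nested lists $S_1\subseteq S_2\subseteq\cdots\subseteq\mathcal P$, choosing $S_r$ before reading $G_r$. On any fixed sequence with at most $E$ distinct functions, $|S_r|\le(E+1)^2$, and every $p^*\in\mathcal P$ satisfies*
$$\mathbb E\,\#\Big\{r:G_r(p^*)>\max_{p\in S_r}G_r(p)\Big\}\le\log_2|\mathcal P|+2.$$

**The recursion.** We define deterministic values $W_r(v,I)$ for rounds $r=1,\ldots,T$, starting at the leaves with $W_r(k,I)=f_k(I)$.

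A *hop* at an internal node $v$ is a number $s\in\{1,2,4,\ldots\}$ dividing its height. For a given hop, write $B=b^s$, and let $v_1,\ldots,v_B$ be the descendants $s$ levels below $v$.

A *frame* is a pair $(J,\gamma)$, where $\gamma$ is an integer power of two, $J$ has endpoints in $\gamma\mathbb Z$, and $B^8\le|J|/\gamma\le4B^8$. A *split* is an ordered partition $p=(p_1,\ldots,p_B)$ of $J$. Let $\mathcal P$ be the set of splits with breakpoints in $\gamma\mathbb Z$, so that $|\mathcal P|\le(4B^8+1)^B$. Draw one offset $\theta$ uniformly from $[0,1)$, and put
$$Q_r(p)=\sum_jW_r(v_j,p_j),\qquad G_r(p)=\sum_j\gamma\big\lfloor W_r(v_j,p_j)/\gamma+\theta\big\rfloor.$$
We call the possible summands of $G_r$ on $\mathcal P$ the *entries* of the frame. There are at most $B^{18}$ of them.

For each frame, run Lemma A.1 with $E=B^{27}$ separately on each residue class of rounds modulo $s$. The frame's list $\mathcal S_r$ consists of everything output for rounds up to $r$, together with the split of $J$ into equal parts. It depends on the values only through the entries in rounds at most $r-s$.

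Let $\omega$ denote all the randomness at $v$, including $\theta$. Define
$$W_r^\omega(v,I)=\max\Big\{0,\ \sup_{s,\ (J,\gamma),\ p\in\mathcal S_r}\big[Q_r(p)-2|J\triangle I|\big]\Big\},\qquad W_r(v,I)=\mathbb E_\omega W_r^\omega(v,I).\tag{3}$$
By induction on height and (2), $W_r^\omega$ and $W_r$ lie between $0$ and $F$ and are nondecreasing in $r$. Directly from the definitions,
$$|W_r(v,I)-W_r(v,I')|\le2|I\triangle I'|.\tag{4}$$
Each entry increases at most $4B^8$ times. Thus a frame has at most $E$ distinct functions $G_r$, and $|\mathcal S_r|\le B^{55}$.

Since $Q_r(p)\le|J|$, only frames with $|J\triangle I|<|J|/2$ can affect (3). Call these *relevant to $I$*. Such a frame meets $I$ and satisfies
$$\frac{|I|}{6B^8}<\gamma<\frac{2|I|}{B^8}.\tag{5}$$
For each hop there are therefore at most $B^{17}$ relevant frames, and their lists contain at most $B^{72}$ splits in total.

**Lemma A.2.** $W_T(\mathrm{root},(0,1])\ge1-L_c^\kappa(\tau)-4/b$.

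**Lemma A.3.** *There is $\lambda=O(\ln b)$ with the following property. For each node $v$ of height $\ell$, round $r$ and $\delta>0$, a randomized procedure reads $\tau$ and at most $\lambda^\ell b^{183r}\delta^{-4}$ positions of $c$, chosen independently of $c$ and $\tau$. It returns a function $\widehat W$ such that, for every $I$,*
$$0\le\widehat W(I)\le|I|,\qquad\|\widehat W(I)-W_r(v,I)\|_2\le\delta D|v|.$$
*Here $\|\cdot\|_2$ is the root mean square over the procedure's randomness.*

Apply Lemma A.3 at the root with $r=T$ and $\delta=1/(\kappa b^2)$. Write $\Phi_\zeta(c,\tau)\in[0,1]$ for its value on $(0,1]$, where $\zeta$ is the random seed. The number $q$ of positions read satisfies
$$\ln q\le d\ln\lambda+183T\ln b+4\ln(\kappa b^2)=O(d\ln\ln b).$$
Hence $q\le K^{O(\ln\ln h/\ln h)}$. By Lemma A.2, for all $c$ and $\tau$,
$$\big|\mathbb E_\zeta\Phi_\zeta(c,\tau)-(1-L_c^\kappa(\tau))\big|\le5/b.$$
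For fixed $\zeta$, there are at most $V^q$ functions $\Phi_\zeta(c,\cdot)$. Jensen's inequality and (1) give
$$\mathbb E\max_c|(P-P_n)L_c^\kappa|\le\frac{10}b+\sqrt{\frac{\ln(2V^q)}{2n}},$$
which is the first claim.

For the minimizer $c^*$ in Assumption 1, the capped rule satisfies
$$PL_{\hat c}\le PL^\kappa_{\hat c}\le P_nL^\kappa_{c^*}+\max_c|(P-P_n)L_c^\kappa|.$$
The first term on the right has expectation $PL_{c^*}$, which proves the second claim. ∎

*Proof of Lemma A.1.* Give every element weight one. Draw a sample of $E$ independent elements in proportion to the weights, and put it in the list. Whenever a function $G$ is read for the first time:

1. Add a maximizer of $G$ to the list.
2. Double the weight of each element on which $G$ exceeds its maximum over the latest sample.
3. Draw a new sample of size $E$ and add it to the list.

The size bound follows.

In step 2, the expected fraction of weight that is doubled equals the probability that the last of $E+1$ independent draws is their strict maximum. This is at most $1/(E+1)$. The final total weight therefore has expectation at most $e|\mathcal P|$.

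A round is counted for $p^*$ only when its function is new, and the weight of $p^*$ then doubles. The count $Z$ thus satisfies $\mathbb E2^Z\le e|\mathcal P|$. Apply Jensen's inequality. ∎

*Proof of Lemma A.2.* Fix an optimal partition of $(0,1]$. Let $I_v$ be the interval that it gives to $v$, and put $\mu(v)=|I_v|$. For a hop $s$ at $v$, define
$$\rho_r^s(v)=\sum_{j=1}^BW_r(v_j,I_{v_j})-W_r^\omega(v,I_v),\qquad x_r^s(v)=\mathbb E_\omega\big(\rho_r^s(v)-b^{-6s}\mu(v)\big)_+.$$
Let $Y(\ell,s)$ be the sum of $x_r^s(v)$ over all rounds and all nodes of height $\ell$. Nodes with $\mu(v)=0$ contribute nothing and are ignored.

**Each hop fails in few rounds.** Choose a power of two $\gamma$ with $B^8+1\le\mu(v)/\gamma<2(B^8+1)$. Rounding the endpoints of the $I_{v_j}$ down to $\gamma\mathbb Z$ gives a frame $(J,\gamma)$ and a split $p^*$. Neither depends on $r$ or $\omega$.

Call round $r$ *bad* for $(v,s)$ if $G_r(p^*)>\max_{p\in\mathcal S_r}G_r(p)$. Conditioning on $\theta$ and using Lemma A.1, the expected number of bad rounds is at most
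$$s(\log_2|\mathcal P|+2)\le B^2.\tag{6}$$
In any other round, (4) and $|G_r-Q_r|\le B\gamma$ give
$$\rho_r^s(v)\le4B\gamma+2B\gamma+4\gamma\le B^{-6}\mu(v).\tag{7}$$
The three terms account for rounding the intervals, rounding the values, and the penalty in (3).

**Short hops limit the cost of a failed long hop.** If $2s$ is a hop at $v$, then
$$\rho_r^{2s}(v)=\rho_r^s(v)+\sum_{j=1}^{b^s}\mathbb E\rho_r^s(v_j).$$
Use (7) in rounds that are not bad for $(v,2s)$, and this identity in those that are. This gives
$$x_r^{2s}(v)\le x_r^s(v)+\sum_jx_r^s(v_j)+2b^{-6s}\mu(v)\Pr[r\text{ is bad for }(v,2s)].$$
By (6),
$$Y(\ell,2s)\le Y(\ell,s)+Y(\ell-s,s)+2b^{-2s}.$$
Induction on $s$ now yields
$$Y(\ell,s)\le\sum_{\ell-s<\ell'\le\ell}Y(\ell',1)+2(s-1)b^{-2}.\tag{8}$$

**Equal splits limit the cost of a failed shortest hop.** Define, summing over the children of $v$,
$$\operatorname{dev}(v)=\sum_{j=1}^b|\mu(v_j)-\mu(v)/b|.$$
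Each optimal breakpoint is within $\operatorname{dev}(v)/2+\gamma$ of the corresponding breakpoint of the equal split of $J$. By (4), in every round,
$$\rho_r^1(v)\le2b\operatorname{dev}(v)+b^{-6}\mu(v).$$
Also $\rho_r^1(v)\le D|v|$. Together with (6) and (7), these bounds give
$$\sum_rx_r^1(v)\le b^2\min\{2b\operatorname{dev}(v),\,D|v|\}.\tag{9}$$

Call $v$ *heavy* if $\mu(v)>\kappa b^6|v|/b^d$, and *free* if neither it nor any ancestor is heavy. The root is free. The maximal heavy nodes cover at most $b^d/(\kappa b^6)$ leaves. At each height, the nodes that are not free therefore have $\sum D|v|\le b^{-5}$. Their total contribution to (9) is at most $d/b^3$.

For a free internal node, let $\mathrm{KL}_v$ be the relative entropy of $(\mu(v_j)/\mu(v))_j$ from the uniform distribution. Stop the tree at its leaves and maximal heavy nodes. Each stopping node has a free parent, so the chain rule gives
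$$\sum_{v\text{ free, internal}}\mu(v)\mathrm{KL}_v=\sum_{v\text{ stopping}}\mu(v)\ln\frac{\mu(v)b^d}{|v|}\le\ln(\kappa b^7)\le\frac{8d\ln b}h.$$
Pinsker's inequality says $\operatorname{dev}(v)\le\mu(v)\sqrt{2\mathrm{KL}_v}$. The values $\mu(v)$ sum to $d$ over the internal nodes, so Cauchy–Schwarz gives
$$\sum_{v\text{ free, internal}}\operatorname{dev}(v)\le4d\sqrt{(\ln b)/h}.$$
Since $h\ge b^{12}$, summing (9) yields
$$\sum_\ell Y(\ell,1)\le\frac{8d\sqrt{\ln b}+d}{b^3}\le\frac d{b^2}.\tag{10}$$

**Telescoping.** Descend from height $d$ to height $0$, always taking the largest available hop. The hops used are the distinct powers of two in the binary expansion of $d$. Summing $\mathbb E\rho_r^s(v)$ over the nodes at the visited heights gives exactly $F(\mathrm{root},(0,1])-W_r(\mathrm{root},(0,1])$. By (8) and (10),
$$\sum_{r=1}^T\big[F(\mathrm{root},(0,1])-W_r(\mathrm{root},(0,1])\big]\le2Tb^{-6}+3d/b^2.$$
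The last summand is the smallest, and $T\ge d/b$. It is therefore at most $4/b$. ∎

*Proof of Lemma A.3.* For $\delta\ge1$, return zero and read nothing. Otherwise, at a leaf, read its instruction, if it has one, and return $f_k$.

At an internal node we use induction on height. All recursive calls use fresh randomness. Write $\Gamma=\lambda^\ell b^{183r}\delta^{-4}$ for the allowed number of reads. For each hop $s$, we estimate the current split values and the earlier entries separately.

**Current values.** Put $\eta=\delta/(20s)$, and choose an integer $m$ with $\eta/16<2^{-m}\le\eta/8$. For $1\le i\le m$, choose $j\in[B]$ uniformly and run the round-$r$ procedure at $v_j$ with accuracies $2^{-i}$ and $2^{-(i-1)}$. Denote the outputs by $\widehat W^{(i)}$ and $\widehat W^{(i-1)}$. They define a function on all splits,
$$\Delta_i(p)=B\big(\widehat W^{(i)}(p_j)-\widehat W^{(i-1)}(p_j)\big),\qquad\|\Delta_i(p)\|_2\le3\cdot2^{-i}D|v|.$$
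Average $9^{m-i}$ independent copies of $\Delta_i$, and sum over $i$. The expectations telescope, with $\widehat W^{(0)}=0$. For each $p$, the result estimates $Q_r(p)$ with bias at most $2^{-m}D|v|$ and variance at most
$$\sum_i\frac{9\cdot4^{-i}}{9^{m-i}}(D|v|)^2\le17\cdot4^{-m}(D|v|)^2.$$
Its root mean square error is thus at most $\sigma=\eta D|v|$. The number of reads is at most
$$2\lambda^{\ell-s}b^{183r}\sum_i9^{m-i}16^i=O(s^4\lambda^{-s}\Gamma).$$

Let $\widehat Q$ be the pointwise median of $2a+1$ independent copies of this estimator, where $a=\lceil72\log_2B\rceil$. On any fixed set of at most $B^{72}$ splits, Chebyshev's inequality and a union bound give, for $x\ge3$,
$$\Pr\big[\max_p|\widehat Q(p)-Q_r(p)|>x\sigma\big]\le2^a(2/x)^{2a+2}\le(3/x)^4.$$
Integrating,
$$\big\|\max_p|\widehat Q(p)-Q_r(p)|\big\|_2\le5\sigma=\frac{\delta D|v|}{4s}.\tag{11}$$
Over all hops, the number of reads is $O(\Gamma\ln b\sum_ss^5\lambda^{-s})$. This is at most $\Gamma/2$ when $\lambda$ is a sufficiently large constant times $\ln b$.

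**Earlier entries.** For every $j\in[B]$ and $r'\le r-s$, estimate $W_{r'}(v_j,\cdot)$ with accuracy $\delta B^{-45}2^{-(r-r')}$. The number of reads is at most
$$\Gamma B^{181}\sum_{i\ge s}(16/b^{183})^i\le2\Gamma(16/b^2)^s.$$
These bounds sum to at most $\Gamma/2$ over all hops.

**The output.** For each $I$ and $\omega$, evaluate (3) over the frames relevant to $I$. Use $\widehat Q$ in place of $Q_r$, and build the lists from the estimated earlier values. Clip the result to $[0,|I|]$, and let $\widehat W(I)$ be its exact average over $\omega$. This needs no further reads.

Two numbers $y,y'$ round differently in the definition of $G_r$ with probability at most $|y-y'|/\gamma$ over $\theta$. If any entry of a relevant frame rounds differently, we bound the error by $|I|$. By (5) and Minkowski's inequality, the contribution of hop $s$ to the root mean square error is at most
$$B^{17}\cdot B^{18}\cdot6B^8\cdot\delta B^{-45}D|v|\le\frac{\delta D|v|}{4s}.$$
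For all other $\omega$, the estimated lists equal the true lists. The true lists are independent of the procedure's randomness, so (11) applies to them for each fixed $\omega$. Another use of Minkowski's inequality gives
$$\|\widehat W(I)-W_r(v,I)\|_2\le\sum_{s\in\{1,2,4,\ldots\}}\frac{2\delta D|v|}{4s}=\delta D|v|.$$
No choice of a recursive call depended on $c$ or $\tau$. ∎

## B Proof of Theorem 2

*Proof.* We construct a word that interleaves many short words, each of which can be matched well only by using its own positions.

An *$(R,m,\delta)$-system* is a word $w$ of length $Rm$ in which each of $R$ owners is assigned $m$ positions, subject to the following condition. Let $x_i$ be the subsequence owned by $i$. Whenever $U\subseteq[m]$ and $\varphi$ is a nondecreasing map from $U$ to positions **not owned by $i$**, with $w_{\varphi(t)}=x_i(t)$ for all $t\in U$, we have $|U|\le\delta m$.

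A word of $R$ distinct letters is an $(R,1,0)$-system. The next lemma shrinks the alphabet while increasing $\ln m/\ln R$ by at most $3/G$.

**Lemma B.1.** *Let $N$ be a sufficiently large integer. Let the positive integer $G$ and $p\in(0,1)$ satisfy $G\le N^{0.05}$ and $p^G\ge N^{-1/2}$. Suppose there is an $(R,m,N^{-0.1})$-system with $R\ge N$ over at most $\exp(N^{0.3})$ letters. Then there is an $(R^G,m',p+4N^{-0.05})$-system over $N$ letters with $m'\le m^GR^3$.*

**Reducing to a fixed vocabulary.** Put $N_0=V-1$ and $N_{j+1}=\lfloor\exp(N_j^{0.2})\rfloor$. Set
$$p_0=1-6\varepsilon,\quad G_0=\Big\lfloor\frac{\ln N_0}{24\varepsilon}\Big\rfloor,\qquad p_j=\frac1{\ln N_j},\quad G_j=\big\lfloor\sqrt{\ln N_j}\big\rfloor\quad(j\ge1).$$
Because $V\ge\varepsilon^{-C}$, every triple $(N_j,G_j,p_j)$ satisfies the numerical hypotheses of the lemma. Moreover, $G_{j+1}\ge2G_j$, and
$$p_0+4N_0^{-0.05}\le1-5\varepsilon,\qquad p_j+4N_j^{-0.05}\le N_{j-1}^{-0.1}\quad(j\ge1).$$

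Write $E_J=G_0\cdots G_{J-1}$. Given a large real number $r$, choose $J\ge1$ such that
$$N_{J-1}^{E_J}\le r<N_J^{E_{J+1}},$$
and let $R_*=\lfloor r^{1/E_J}\rfloor$. Then
$$N_{J-1}\le R_*<N_J^{G_J}\le\exp(N_{J-1}^{0.3}).$$
Start with $R_*$ distinct letters and apply Lemma B.1 for $j=J-1,\ldots,0$. The result is an $(R,m,1-5\varepsilon)$-system over $V-1$ letters, with $R=R_*^{E_J}$. Since $R_*\to\infty$ with $r$, and $\sum_j3/G_j\le6/G_0$, we obtain
$$r^{1-o(1)}\le R\le r,\qquad m\le R^\xi,\qquad\xi=300\varepsilon/\ln V.\tag{12}$$

**The learning problem.** Take $r=\min\{\kappa/2,K^{1-\xi}\}$, so that $Rm\le K$. Let $z=\lfloor K/(Rm)\rfloor$, and let $H$ be any multiple of $mz$. The one unused instruction serves as a dummy.

Demonstration $\tau_i$ visits the states $(i,1),\ldots,(i,H)$ and always takes the scalar action $0$. Define
$$\tilde\pi((i,t),\sigma)=\mathbf 1\big[\sigma\ne x_i(\lceil tm/H\rceil)\big].$$
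Thus $\tau_i$ has $m$ equal phases, and its correct instructions spell $x_i$.

Form $\lfloor R/2\rfloor$ disjoint pairs of owners. For each set $S$ consisting of one owner from every pair, build a candidate $c^S$ as follows. Replace every letter of $w$ whose owner is outside $S$ by the dummy, repeat each letter $z$ times, and pad with dummies to length $K$. Let $P^S$ be uniform on $\{\tau_i:i\in S\}$.

If $i\in S$, then $L_{c^S}(\tau_i)=0$, using blocks of length at most
$$H/(mz)\le2RH/K\le\kappa H/K.$$
Hence Assumption 1 holds.

If $i\notin S$, take any partition and choose one correctly matched step from every phase that has one. These steps give a nondecreasing map into positions not owned by $i$. At least $5\varepsilon m$ phases therefore have no correct step, so $L_{c^S}(\tau_i)\ge5\varepsilon$.

Now choose $S$ uniformly. With $n\le\lfloor R/2\rfloor/2$ demonstrations, at least half of the pairs are unobserved. On each unobserved pair, the learner's candidate chooses the wrong owner with probability $1/2$. Its expected regret is at least $5\varepsilon/4>\varepsilon$. Thus $n^*\ge R/5$ for large $R$, and (12) proves the theorem. ∎

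*Proof of Lemma B.1.* Let $\Sigma$ be the old alphabet, and put $\eta=N^{-0.05}$ and $a=\lfloor\sqrt N/2\rfloor$.

**Encoding tuples by sets.** For each $g\in[G]$ and $\beta\in\Sigma$, form $S_{g,\beta}\subseteq[N]$ by including elements independently with probability $p$. For $\alpha\in\Sigma^G$, the set $\bigcap_gS_{g,\alpha_g}$ has expected size at least $\sqrt N$. By Chernoff's bound, it has fewer than $a$ elements with probability at most $e^{-\sqrt N/8}$. Let $A(\alpha)$ consist of its $a$ smallest elements.

If $\beta\ne\alpha_g$, then $S_{g,\beta}$ is independent of $A(\alpha)$. By Hoeffding's inequality,
$$|A(\alpha)\cap S_{g,\beta}|\le(p+\eta)a\tag{13}$$
fails with probability at most $e^{-2\eta^2a}=e^{-\Omega(N^{0.4})}$. There are $e^{O(N^{0.35})}$ conditions in all, so we can fix sets satisfying every one.

**The new system.** List the tuples $k\in[Rm]^G$ in lexicographic order. For each, write a block consisting of $R^2$ repetitions of the increasing listing of $A(w_{k_1},\ldots,w_{k_G})$. Its owner is the tuple of the owners of $k_1,\ldots,k_G$.

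The word of owner $i=(i_1,\ldots,i_G)$ has blocks indexed by $t\in[m]^G$, and block $t$ uses the set $A(x_{i_1}(t_1),\ldots,x_{i_G}(t_G))$. Its length is
$$m'=m^GR^2a\le m^GR^3.$$

**Counting matches.** Consider $U\subseteq[m']$ and a nondecreasing, letter-preserving map $\varphi$ into positions not owned by $i$. Suppose that $u\in U$ lies in block $t$ and $\varphi(u)$ lies in block $k$. Let $g$ be the first coordinate for which $k_g$ is not owned by $i_g$. Give $u$ the *label* $(t_{\le g},k_{\le g})$.

For fixed $g$, the pairs $(t_{<g},k_{<g})$ that occur form a chain in the product of two ordered sets. Both sets have size $m^{g-1}$, because the coordinates of $k_{<g}$ have prescribed owners. So there are at most $2m^{g-1}$ such pairs. For each of them, the pairs $(t_g,k_g)$ form a chain in $[m]\times[Rm]$, of size at most $2Rm$. There are therefore at most $4GRm^G$ labels.

First consider labels with $x_{i_g}(t_g)=w_{k_g}$. Fix $(g,t_{<g},k_{<g})$ and choose one $k_g$ for each $t_g$ that occurs. This is a map of the kind restricted by the old system, so at most $N^{-0.1}m$ values of $t_g$ occur. Each accounts for at most $m'/m^g$ elements of $U$. These labels contribute at most
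$$2GN^{-0.1}m'\le2\eta m'.$$

Next consider labels with $x_{i_g}(t_g)\ne w_{k_g}$. By monotonicity, the elements with a given label are consecutive in $U$. The intervals spanned by different labels are thus disjoint. Within one such interval, every matched letter belongs to $S_{g,w_{k_g}}$. By (13), at most a fraction $p+\eta$ of each complete listing is matched. The incomplete listings at the two ends add at most $2a$ matches. These labels contribute at most
$$(p+\eta)m'+8GRm^Ga=(p+\eta+8G/R)\,m'\le(p+2\eta)m'.$$
Hence $|U|\le(p+4\eta)m'$. ∎

## C Proof of Theorem 3

*Proof.* For the lower bound, apply (12) with $r=m^{1/\xi}$. The owners' words then have length at most $m$. Use the learning problem of Appendix B, with $K$ equal to the length of $w$ and no restriction on durations. Its demonstrations have at most $m$ phases, and it requires
$$R/5\ge m^{(1-o(1))\ln V/(300\varepsilon)}$$
of them.

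For the upper bound, we replace long decompositions by short ones.

**Lemma C.1.** *Let $c$ be any decomposition, $Q$ any distribution of demonstrations with at most $m$ phases, and $G\ge1$ an integer. Then $c$ has a subsequence $c'$ of length at most $V(2m)^G$ such that $L_{c'}\ge L_c$ pointwise and*
$$Q(L_{c'}-L_c)\le\frac{2\ln V}G.$$

Take $G=\lceil8\ln V/\varepsilon\rceil$, $\Lambda=V(2m)^G$ and $Q=(P+P_n)/2$. For every $c$, the lemma supplies $c'$ with
$$|(P-P_n)(L_{c'}-L_c)|\le2Q(L_{c'}-L_c)\le\varepsilon/2.$$
Although $c'$ depends on the sample, it belongs to a fixed set of at most $V^{\Lambda+1}$ words. By (1),
$$\mathbb E\sup_c|(P-P_n)L_c|\le\frac\varepsilon2+\sqrt{\frac{\ln(2V^{\Lambda+1})}{2n}}.$$
As in Appendix A, this bounds the regret of the empirical minimizer. It is at most $\varepsilon$ for some $n=O(\Lambda\ln V/\varepsilon^2)$, which is $m^{O(\ln V/\varepsilon)}$ for large $m$. ∎

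*Proof of Lemma C.1.* Each demonstration has an optimal partition that assigns every phase to a single position of $c$. Indeed, among the positions used within a phase, we may keep the best one. Fix such partitions.

Let $\nu(k)$ be the probability that a uniform time step of a demonstration drawn from $Q$ is assigned to position $k$. Divide $[0,1)$ into consecutive intervals of lengths $\nu(k)$, and label the $k$-th interval with $c_k$. Draw one uniform $\vartheta\in[0,1)$, and represent each phase assigned to $k$ by the point at relative position $\vartheta$ in that interval. The points of a demonstration are nondecreasing. The point $Z$ of a random step is uniform on $[0,1)$.

Partition $[0,1)$ recursively into $2m$ equal cells. Let $\pi_g$ be the fraction of the children of $Z$'s depth-$g$ cell in which the label of $Z$ occurs. Given this label and the first $g$ base-$2m$ digits of $Z$, the next digit has at most $2m\pi_g$ possible values. The chain rule for entropy gives
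$$G\ln(2m)\le\ln V+\sum_{g=0}^{G-1}\mathbb E\ln(2m\pi_g).$$
Since $1-\pi_g\le-\ln\pi_g$, some $g<G$ satisfies $\mathbb E(1-\pi_g)\le(\ln V)/G$.

For each cell of depth $g+1$ and each label occurring in it, keep one position of $c$ with that label whose interval meets the cell. The kept positions form a subsequence $c'$ of length at most $V(2m)^G$. Deleting positions cannot decrease the loss, so $L_{c'}\ge L_c$.

Draw $o$ uniformly from $\{0,\ldots,m\}$. Move the $i$-th phase of each demonstration to child $o+i$ of its depth-$g$ cell. The destination cells are strictly increasing in $i$. Hence all phases whose label occurs in their destination can be assigned, in order, to kept positions with the same instruction.

Given the demonstration and $\vartheta$, a phase fails to find its label with probability at most
$$\frac{2m(1-\pi_g)}{m+1}\le2(1-\pi_g).$$
Merge failed phases into neighboring blocks, at a cost of at most one per step. Averaging gives $Q(L_{c'}-L_c)\le2(\ln V)/G$. ∎
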